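# Extremal curves and the limits of Gaussian deconvolution under convex tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the order of the Wasserstein error in removing known Gaussian noise under a general convex tail constraint on $\mathbb R^d$. At observed accuracy $e^{-t}$ the error is of order $h(t)$, where $t\,h(t)$ is the largest initial speed of a holomorphic curve that stays in the noise ellipsoid and has tail cost at most $t$. Over log-concave alternatives the order is $h(t)^3$, for every reference whose potential $U\ge0$ has Hessian bounded above and below by powers of $1+U$. Setting $t=\log n$ gives the minimax rates over the associated tail and curvature classes. The bounds hold in every fixed dimension and finite Wasserstein order. They are uniform over possibly singular covariances with largest eigenvalue between constant multiples of $1/t$ and $1$.

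Two consequences mark the limits of recent results of Schubr. First, independence of the rate from the noise rank fails for some strongly log-concave classes. Among covariances of norm one, the worst case of rank two always has the full-rank exponent, while rank one can improve that exponent by a factor of $4/3$ and no more. Second, on the line with unequal power tails, one superquadratic tail is enough to change the exponent. We give the order for every pair of powers greater than one.

**Keywords.** Wasserstein deconvolution, minimax rates, singular Gaussian noise, log-concave densities, analytic discs.
**MSC 2020.** Primary 62G07; Secondary 62C20, 32U05, 49Q22.

**Contents**

1. Introduction
2. Sharp Gaussian deconvolution under convex tails
3. Sharp inverse rates for unequal tails on the line
4. The dependence of the exponent on the noise rank

## 1 Introduction

From a Gaussian convolution known to accuracy $e^{-t}$, direct Fourier inversion recovers frequencies up to order $\sqrt t$. Light tails allow further frequencies to be recovered by analytic continuation. Schubr [1] settles two cases of this problem for log-concave laws in Wasserstein distance. Under two-sided bounds on the potential Hessian, the fixed-noise inverse modulus has order $t^{-3/2}$ at every positive noise rank [1, Theorem 6.1]. On the line, when both tails have the same power $\beta>2$, it has order $(\log t/t)^{3(1-1/\beta)}$ [1, Theorem 9.1].

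This article determines how far these statements extend. Section 2 reduces the modulus and the minimax risk to one extremal problem for holomorphic curves. Section 3 solves that problem for unequal tails. Section 4 finds the largest possible effect of the rank on the exponent.

Every minimax rate in [1] depends on the covariance only through its largest eigenvalue. The following consequence of our theorems shows that strong log-concavity does not suffice for this.

**Corollary 1.1 (Rank one and full rank).** *Fix $d\ge2$ and $1\le r<\infty$, write $x=(x',x_d)$, and let*

$$U_*(x)=|x|^2+\frac{|x'|^3+x_d^2}{1+x_d},\qquad x_d>-1.\tag{1}$$

*Consider the strongly log-concave class $\mathcal F_{U_*}$ of Section 2.1, whose potentials and Hessians are comparable, after translation, to those of $U_*$. For large $n$, its minimax $W_r$ risk from $n$ observations with known Gaussian noise satisfies*

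$$\mathcal R_n(\mathcal F_{U_*},I)\asymp\frac1{(\log n)^{3/2}\log\log n},\qquad 
\sup_{|e|=1}\mathcal R_n(\mathcal F_{U_*},ee^\top)\asymp\Big(\frac{\log\log n}{\log n}\Big)^2.$$

*Proof.* Insert Theorem 4.1(b) into Theorem 2.1(c), whose constants do not depend on the covariance. □

The two exponents have ratio $4/3$. By Theorem 4.1(a), no class of this kind has a larger ratio, and none has a gap in exponent between the worst rank-two noise and full-rank noise.

## 2 Sharp Gaussian deconvolution under convex tails

We attach a resolution to each convex tail constraint and each noise covariance, and show that it governs both the inverse modulus and the minimax risk. A fast holomorphic curve carries an oscillation that the noise hides. When there is no fast curve, Poletsky's disc formula gives a steep plurisubharmonic weight, and Hörmander's estimate turns that weight into test functions for high frequencies. Log-concavity then gains two further powers of the resolution.

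### 2.1 The experiment and the rates

Fix $d\ge1$, $1\le r<\infty$ and $\Lambda\ge1$. For $\Sigma\succeq0$ write $\gamma_\Sigma=N(0,\Sigma)$, $s=\|\Sigma\|_{\rm op}$ and

$$D_\Sigma(\mu,\nu)=W_1(\mu*\gamma_\Sigma,\nu*\gamma_\Sigma).$$

For $z\in\mathbb C^d$, let $|z|_\Sigma$ be the least Hermitian norm of a solution of $\Sigma^{1/2}\zeta=z$, or $\infty$ if there is none. The product $z\cdot z'$ is bilinear, and $\mathbb D$ is the unit disc.

A *tail function* is a lower semicontinuous convex function $V:\mathbb R^d\to[0,\infty]$ that vanishes near the origin and tends to infinity at infinity. Its tail class $\mathcal T_V$ consists of the probability measures with $\int e^Vd\mu\le2$.

A holomorphic map $F:\mathbb D\to\mathbb C^d$ is *admissible at level $t$* if it is real on $(-1,1)$ and

$$F(0)=0,\qquad \sup_{\mathbb D}|F|_\Sigma^2\le t,\qquad \int_{-1}^1V(F(u))\,\frac{du}{u^2}\le t.\tag{2}$$

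We call the integral the *cost* of $F$. The *resolution* is

$$h=h_\Sigma(t)=\frac1t\,\sup\{|F'(0)|:F\text{ admissible at level }t\}.\tag{3}$$

A *regular potential* is a $C^2$ function $U$ on an open convex set $\Omega\ni0$, with compact sublevel sets and $\min U=U(0)=0$, such that for some $A\ge1$

$$A^{-1}(1+U)^{-A}I\preceq D^2U\preceq A(1+U)^AI.\tag{4}$$

We put $U=\infty$ off $\Omega$ and use the tail function $V=(U-1)_+$. Fix $0<m<1<M$. The class $\mathcal F_U$ consists of all translates of the probability densities on $\Omega$ proportional to $e^{-\widetilde U}$, where $\widetilde U\in C^2(\Omega)$ and

$$mU-1\le\widetilde U\le MU+1,\qquad mD^2U\preceq D^2\widetilde U\preceq MD^2U.$$

For a class $\mathcal C$, put $\mathcal R_n(\mathcal C,\Sigma)=\inf_{\widehat\mu}\sup_{\mu\in\mathcal C}\mathbb EW_r(\widehat\mu,\mu)$. The infimum is over probability estimators based on $n$ independent draws from $\mu*\gamma_\Sigma$.

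**Theorem 2.1.** *Let $t\ge t_0$ and $1/(\Lambda t)\le s\le\Lambda$. The threshold $t_0$ and the comparison constants below depend only on $d,r,\Lambda,m,M$ and on $V$ or $U$.*

*(a) For every tail function $V$,*

$$\sup\{W_r(\mu,\nu):\mu,\nu\in\mathcal T_V,\ D_\Sigma(\mu,\nu)\le e^{-t}\}\asymp h_\Sigma(t).$$

*(b) For every regular potential $U$ and the probability density $g\propto e^{-U}$,*

$$\sup\{W_r(f,g):f\text{ a log-concave density},\ D_\Sigma(f,g)\le e^{-t}\}\asymp h_\Sigma(t)^3.$$

*(c) With $t=\log n$, we have $\mathcal R_n(\mathcal T_V,\Sigma)\asymp h_\Sigma(t)$ in the setting of (a) and $\mathcal R_n(\mathcal F_U,\Sigma)\asymp h_\Sigma(t)^3$ in the setting of (b).*

For $U=|x|^2/2$, the class $\mathcal F_U$ is the two-curvature class of [1]. A segment along the top eigenvector and (7) below give $h\asymp\sqrt{s/t}$, so the theorem recovers the inverse term $(s/t)^{3/2}$ found there. We do not treat smaller variances, where direct-sampling terms eventually enter.

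### 2.2 Elementary bounds

Throughout, $t$ is large. A quantity is *negligible* if it is $O(t^{-k})$ for every $k$, uniformly in $\Sigma$.

Fix $0<\rho\le\Lambda^{-1/2}$ with $V(x)=0$ for $|x|\le\rho$. Convexity gives $V(x)\ge c|x|-C$ and

$$V(\lambda x)\le\lambda V(x),\qquad V\Big(\frac{x+e}2\Big)\le\frac{V(x)}2\qquad(0<\lambda\le1,\ |e|\le\rho).\tag{5}$$

An admissible curve is bounded by $\sqrt{st}$. By the Schwarz lemma,

$$|F(u)|\le\sqrt{st}\,|u|,\qquad |F(u)-F'(0)u|\le2\sqrt{st}\,|u|^2.\tag{6}$$

If $e$ is a unit top eigenvector of $\Sigma$, then $u\mapsto\rho ue$ is admissible. Hence

$$\rho/t\le h\le\sqrt{s/t}.\tag{7}$$

For $s=1$ the curve $c\sin(\frac12u\log t)\,e$ has zero cost and is admissible. Thus no tail function gives a resolution better than $c\log t/t$ at unit noise.

For $A\ge1$, replacing $V$ by $AV$ or $V(A\,\cdot)$, or replacing $t$ by $At$, changes $h$ by a factor in $[1/A,1]$. This follows from (5) on comparing $F$ with $F/A$.

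Put $\Sigma_1=\Sigma+\rho^2t^{-1}I$. Split a curve admissible for $\Sigma_1$ into $F_1=\Sigma\Sigma_1^{-1}F$ and $F_2=F-F_1$. Diagonalizing $\Sigma$ gives

$$|F_1|_\Sigma^2+t\rho^{-2}|F_2|^2=|F|_{\Sigma_1}^2\le t.$$

So $|F_2|\le\rho$, and $F_1/2$ is admissible for $\Sigma$ by (5). Therefore $h_{\Sigma_1}\le2h_\Sigma+\rho/t\le3h_\Sigma$. Since $D_{\Sigma_1}\le D_\Sigma$, for the deterministic upper bounds we may assume

$$\rho^2t^{-1}I\preceq\Sigma\preceq2\Lambda I.\tag{8}$$

### 2.3 A plurisubharmonic weight

We use Poletsky's theorem [2, 3] in the following form. If $\Psi\ge0$ is continuous on $\mathbb C^d$, then $z\mapsto\inf_G\mathbb E\Psi(G)$ is plurisubharmonic and at most $\Psi$. Here $\mathbb E$ is the average over the unit circle, and $G$ ranges over maps holomorphic near $\overline{\mathbb D}$ with $G(0)=z$.

**Lemma 2.2 (Steep weight).** *Under (8) there is a plurisubharmonic function $w$ on $\mathbb C^d$ such that, for $x,y\in\mathbb R^d$,*

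$$0\le w(x+iy)\le t+|y|_\Sigma^2,\tag{9}$$

$$w(z)\le V(2x)+C\quad\text{if }|z-x|<\rho/(4t),\tag{10}$$

$$w(x+iy)\ge c|y|/h\quad\text{if }|x|,|y|\le\rho/2.\tag{11}$$

*Proof.* The continuous convex functions $V_j(z)=\inf_{x\in\mathbb R^d}\{V(x)+j|z-x|\}$ increase to $V$ on $\mathbb R^d$ and to $\infty$ elsewhere. Let $w_j$ be the Poletsky envelope of

$$\Psi_j(z)=|\operatorname{Im}z|_\Sigma^2+\min\{t,V_j(z)\}.$$

Let $w$ be the upper semicontinuous regularization of $\sup_jw_j$. It is plurisubharmonic and satisfies (9).

For (10), write $z=\widetilde x+i|y|e$ with $\widetilde x$ real and $e$ a real unit vector. The subharmonic function $\zeta\mapsto w_j(\widetilde x+\zeta e)$ is at most $2t$ for $|\zeta|\le\rho/4$. On the real diameter of this disc it is at most $V(2x)$, by (5). In the upper half-disc, the harmonic measure of the arc seen from $i|y|$ is at most $C/t$. The maximum principle gives (10).

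For (11), let $z=x+iy$. Since $|y|/h\le t/2$, it suffices to show that $|y|/h\le C\tau t$ whenever $\sup_jw_j(z)<\tau t$ with $\tau\le1/10$.

*Discs of small cost.* For each $j$ choose $G$ with $G(0)=z$ and $\mathbb E\Psi_j(G)<\tau t$. The real and imaginary parts of $G-z$ have equal mean squares in $|\cdot|_\Sigma$. Hence $|y|_\Sigma^2\le\tau t$ and $\mathbb E|G-x|_\Sigma^2\le2\tau t$. The set $\{V_j(G)>t\}$ has normalized measure less than $\tau$. Enlarge it to a set $E$ of measure exactly $\tau$. Then $\mathbb E[V_j(G)\mathbf 1_{E^c}]\le\tau t$.

*Averaging.* We now replace $E^c$ by an interval. Let $\theta$ be holomorphic on $\mathbb D$, with $\theta(0)=i\tau$ and with imaginary part the Poisson integral of $\mathbf 1_E$. Put

$$\vartheta=\tanh(\pi\theta/2),\qquad \eta=\tan(\pi\tau/2)\in[\pi\tau/2,\,2\tau].$$

Then $\vartheta$ maps $\mathbb D$ to the upper half-plane and $\vartheta(0)=i\eta$. Up to null sets, its boundary values are real and lie in $(-1,1)$ exactly on $E^c$. The function $B=(\vartheta-i\eta)/(\vartheta+i\eta)$ is inner and vanishes at zero, so

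$$\mathbb EB^k=0,\qquad\mathbb E[GB^k]=0\qquad(k\ge1).$$

The first identity says that $\vartheta$ has the law $\mathbb P_\eta(du)=\eta\,du/[\pi(u^2+\eta^2)]$. The second says that $F_j(u)=\mathbb E[G\mid\vartheta=u]$ is the boundary function of a bounded holomorphic map on the upper half-plane. Its value at $i\eta$ is $\mathbb EG=z$. Conditional Jensen gives

$$\int|F_j-x|_\Sigma^2\,d\mathbb P_\eta\le2\tau t,\qquad\int_{-1}^1V_j(F_j)\,d\mathbb P_\eta\le\tau t.$$

Take a weak subsequential limit $F$ in $L^2(\mathbb P_\eta)$. Then $(F-x)/(u+i)$ lies in the Hardy space $H^2$ of the half-plane, and $F(i\eta)=z$. Apply weak lower semicontinuity with each fixed $V_{j_0}$ and let $j_0\to\infty$. This shows that $F$ is real almost everywhere on $(-1,1)$ and that

$$\int_{\mathbb R}\frac{|F-x|_\Sigma^2}{u^2+1}\,du\le4t,\qquad\int_{-1}^1\frac{V(F)}{u^2+\eta^2}\,du\le2t.\tag{12}$$

By reflection, $F$ extends holomorphically to $\mathbb D$. The first bound controls the $L^2$ norms on horizontal lines, hence the area integral of $|F-x|_\Sigma^2$ over $\mathbb D$. The mean value inequality gives $|F-x|_\Sigma\le C\sqrt t$ for $|u|\le1/2$.

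*Passing through the origin.* Put

$$\widetilde F(u)=\frac{u^2(F(u)-x)+\eta uy}{u^2+\eta^2}.$$

The numerator vanishes at $\pm i\eta$, so $\widetilde F$ is holomorphic. It satisfies $\widetilde F(0)=0$ and $\widetilde F'(0)=y/\eta$. Since $\eta\le1/5$, the maximum principle gives $|\widetilde F|_\Sigma\le C\sqrt t$ for $|u|\le1/2$.

For real $u$ we have $\widetilde F=\lambda F+e$, with $\lambda=u^2/(u^2+\eta^2)$ and $|e|\le|x|+|y|/2\le\rho$. By (5),

$$\frac{V(\widetilde F(u)/2)}{u^2}\le\frac{V(F(u))}{2(u^2+\eta^2)}.$$

With (12), this makes $u\mapsto c\widetilde F(u/2)$ admissible for a small numerical $c$. Therefore $c|y|/(2\eta)\le th$, which gives $|y|/h\le C\tau t$. □

### 2.4 Recovery of local frequencies

Hörmander's estimate [4, Theorem 4.4.2] states that if $\varphi$ is plurisubharmonic on $\mathbb C^d$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$, then $\bar\partial v=\alpha$ has a solution with

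$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\varphi}.$$

The next result needs a tail bound on only one of the two laws.

**Proposition 2.3.** *Assume (8), and fix $A\ge1$ and $\chi\in C_c^\infty(\mathbb R^d)$. Let $\mu,\nu$ be probability measures with $\int e^Vd\nu\le A$ and $D_\Sigma(\mu,\nu)\le e^{-t}$. Put $\sigma(x)=(1+|x|)h/c_0$, with a sufficiently small constant $c_0>0$. Then*

$$\int\chi\Big(\frac{x-x_0}{\sqrt h}\Big)e^{i\xi\cdot x}\,d(\mu-\nu)(x)$$

*is negligible, uniformly for $|x_0|\le\log^2t$ and $|\xi|\le1/\sigma(x_0)$.*

*Proof.* Let $T$ be the integrand and write $q(z)=z\cdot z$. Set

$$\delta=\frac1{100},\quad\delta'=\frac\delta{2\Lambda},\quad\lambda=\frac{c_1}h,\quad R=\frac{4(1+|x_0|)}\rho,\quad a=\frac{x_0}R.$$

By (11) we can choose $c_1>0$ so that $3\lambda|\operatorname{Im}z|\le\delta w(z)$ for $|z-a|\le\rho/4$. Take $c_0=c_1\rho/8$, so that $|\xi|\le\lambda/(2R)$. By (7), $c\sqrt t\le\lambda\le Ct$.

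*An entire approximation of $T$.* Write

$$T(x)e^{(\delta'+\lambda/R^2)|x-x_0|^2}=\int e^{i\omega\cdot x}\,b(\omega)\,d\omega.$$

The left side is $e^{i\xi\cdot x}\chi_1((x-x_0)/\sqrt h)$, with $\chi_1$ in a bounded subset of $C_c^\infty$. Thus $\|b\|_1\le C$. Since $\sqrt h\,\lambda/R\ge t^{1/5}$, the integral of $|b|$ over $|\omega|>\lambda/R$ is negligible. Define

$$\psi(z)=e^{-\lambda q(z-a)}\int_{|\omega|\le\lambda/R}e^{iR\omega\cdot z}\,b(\omega)\,d\omega.$$

Then $e^{-\delta'|x-x_0|^2}\psi(x/R)-T(x)$ is negligible uniformly on $\mathbb R^d$, and

$$|\psi(z)|\le Ce^{3\lambda|\operatorname{Im}z|-\lambda|z-a|^2}\qquad(|\operatorname{Im}z|\le1).\tag{13}$$

Let $\chi_0$ be a smooth cutoff equal to one for $|z-a|\le\rho/8$ and supported in $|z-a|\le\rho/4$. Hörmander's estimate with weight $2\delta w$ gives $v$ such that $\phi=\chi_0\psi-v$ is entire and

$$\int|v|^2e^{-2\delta w}(1+|z|^2)^{-2}\le Ce^{-\lambda\rho^2/32}.$$

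Apply the mean value inequality on balls of radius $\rho/(4t)$ to the entire functions $\phi$ and $\psi-\phi=(1-\chi_0)\psi+v$. By (8), (9), (10) and (13),

$$|\phi(x+iy)|\le Ct^d(1+|x|^2+|y|^2)\,e^{\delta t+2\delta|y|_\Sigma^2},$$

$$|\phi(x)-\psi(x)|\le Ct^de^{-\lambda\rho^2/64}(1+|x|^2)\,e^{\delta V(2x)}.$$

Hence $H(z)=e^{-\delta'q(z-x_0)}\phi(z/R)$ satisfies

$$|H(x)-T(x)|\le\epsilon_t\,e^{\delta V(2x/R)}\qquad(x\in\mathbb R^d),\tag{14}$$

with $\epsilon_t$ negligible.

*Comparison of the two laws.* For a fixed integer $k$ put $H_k(z)=H(z)\overline{H(\bar z)}\,q(z-x_0)^k$. At $z=x+iy$, both $H$ and $H_k$ are bounded by $C_ke^{t/4+|y|_\Sigma^2/8}$.

For either function $L\in\{H,H_k\}$, let $L^\flat(x)=\mathbb EL(x+iZ)$ with $Z\sim\gamma_\Sigma$. Cauchy's estimate on balls of radius $\rho/\sqrt t$ shows that $L^\flat$ has Lipschitz constant at most $C_k\sqrt t\,e^{t/4}$. If $Z'$ is an independent copy of $Z$, the law of $Z'+iZ$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $L^\flat*\gamma_\Sigma=L$. Since $D_\Sigma(\mu,\nu)\le e^{-t}$, the integrals of $H$ and $H_k$ against $\mu-\nu$ are negligible.

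*Replacing $H$ by $T$.* As $R\ge2$, (14) makes $\int|H-T|\,d\nu$ negligible. It also gives $\int H_k\,d\nu\le C_kh^k$, because $T$ is supported within $C\sqrt h$ of $x_0$. Hence $\int H_k\,d\mu\le C_kh^k$.

For $|x|\le\rho R/2$, the right side of (14) equals $\epsilon_t$. For larger $|x|$ we have $T=0$ and $|H|^2\le H_k$. So $\int|H-T|\,d\mu\le\epsilon_t+C_kh^{k/2}$ for every $k$, which completes the proof. □

### 2.5 Upper bounds

Take $\chi\ge0$ even and supported in $[-1,1]^d$, with $\chi(0)>0$ and with integer translates summing to one. Put $\chi_x=\chi((\cdot-x)/\sqrt h)$, and call $x+\sqrt h[-1,1]^d$ the *cell* of $x$. For $|x|\le\log^2t$ we have $\sigma(x)\le t^{-1/5}\sqrt h$.

Let $K$ be a fixed Schwartz kernel with Fourier support in the unit ball, and write $K_\sigma=\sigma^{-d}K(\cdot/\sigma)$. Proposition 2.3 and Fourier inversion show that, for $|x|\le\log^2t$,

$$\int\chi_x\,d(\mu-\nu)\quad\text{and}\quad\big\|K_{\sigma(x)}*\big(\chi_x(\mu-\nu)\big)\big\|_\infty\quad\text{are negligible}.\tag{15}$$

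Let $P$ be such a kernel that is also an even probability density with $P(0)>0$.

Finally, suppose two laws have bounded moments of order $2r$. Leaving their common mass in place and applying Cauchy–Schwarz gives

$$W_r(\mu,\nu)^r\le C\|\mu-\nu\|_{\rm TV}^{1/2}.\tag{16}$$

#### 2.5.1 Tail classes

Let $\mu,\nu$ be as in Theorem 2.1(a). Form $\mu'$ by replacing each piece $\chi_x\mu$, for $x\in\sqrt h\,\mathbb Z^d$ with $|x|\le\log^2t$, by its convolution with $P_{\sigma(x)}$. Then

$$W_r(\mu,\mu')^r\le C\sum_x\sigma(x)^r\int\chi_x\,d\mu\le Ch^r.$$

Form $\nu'$ in the same way. The unchanged parts have negligible mass, by the exponential tails. The difference of two corresponding smoothed pieces is negligible in $L^1$: use (15) within unit distance of $x$, and the decay of $P$ elsewhere. There are at most $t^C$ pieces, so $\|\mu'-\nu'\|_{\rm TV}$ is negligible. Now (16) gives $W_r(\mu,\nu)\le Ch$.

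#### 2.5.2 Log-concave alternatives

Let $g$ be any untranslated member of $\mathcal F_U$, and let $f$ be a log-concave density with $D_\Sigma(f,g)\le e^{-t}$. Since $ce^{-MU}\le g\le Ce^{-mU}$, Proposition 2.3 applies with the tail function $mV/2$. This changes $h$ by a bounded factor, and we keep the same letter.

By Jensen's inequality, $\int|x|f\le\int|x|\,d(f*\gamma_\Sigma)\le C$. Each moment of a log-concave law is controlled by the first [5], so all fixed moments of $f$ are bounded.

Write $\varpi$ for $C(1+U)^C$, where $C$ may change from line to line. Integrating the Hessian bounds along $[0,x]$ gives

$$|x|+|\nabla U|+|\nabla\log g|+\|D^2\log g\|\le\varpi.$$

Thus $U$ and $\log g$ vary by at most one within distance $1/\varpi(x)$ of $x$. If $x$ is in the core $\mathcal C_B=\{U\le B\log t\}$, they vary by $o(1)$ within distance $t^{-1/8}$. Also $g\ge t^{-C}$ and $|x|\le\log^2t$ on the core. Each estimate below holds for every fixed $B$, so it may be used on a slightly larger core.

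*Comparability.* Let $x\in\mathcal C_B$. By (15), its cell contains a point where $f\ge g(x)/2$ and a point $y$ where $f\le2g(x)$. Apply the first fact to the $2^d$ cells centered at $x+2\sqrt h\{\pm1\}^d$. The resulting points lie one in each orthant about $x$, so their convex hull contains $x$. Log-concavity gives $f(x)\ge g(x)/3$. Then $f(x)f(2y-x)\le f(y)^2$ gives $f(x)\le16g(x)$.

*A pointwise bound.* The concave function $\log f$ now has bounded oscillation on the ball of radius $1/\varpi(x)$ about $x$. Its supergradients $p$ at points $z$ of the concentric half-size ball therefore satisfy $|p|\le\varpi(x)$. Moreover $f(z\pm y)\le f(z)e^{\pm p\cdot y}$. With $v=f-g$ and $A_x=\varpi(x)g(x)$, we obtain

$$v(z+y)+v(z-y)\le2v(z)+A_x|y|^2\qquad\big(|z-x|,|y|\le t^{-1/8}/2\big).\tag{17}$$

Put $\sigma=\sigma(x)$ and $k(y)=\chi(y/\sqrt h)P_\sigma(y)$. This kernel is even and nonnegative, with $\int_{|y|\le\sigma}k\ge c$ and $\int|y|^2k\le C\sigma^2$. By (15), $\int k(y)v(x+y)\,dy$ is negligible. Integrating (17) at $z=x$ against $k$ gives $v(x)\ge-CA_x\sigma^2$.

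The same argument applies at every point of the cell of $x$. Hence $v_1=v+CA_x\sigma^2$ is nonnegative on that cell, and $\int k(y)v_1(x+y)\,dy\le CA_x\sigma^2$. For $|y|\le\sigma$, (17) at $z=x+y$ gives $v_1(x)\le2v_1(x+y)+A_x\sigma^2$. Averaging against $k$ bounds $v_1(x)$, and so

$$|f-g|\le h^2\varpi g\quad\text{on }\mathcal C_B.\tag{18}$$

*Transport.* Choose $K$ with $\widehat K=1$ near zero. By [1, §4.2.1] there is an integrable vector kernel $Q$, with all absolute moments finite, such that $\phi=K_\sigma*\phi+\operatorname{div}(\sigma Q_\sigma*\phi)$ for integrable $\phi$. Let $\widetilde\chi_x$ be a cutoff at scale $\sqrt h$, equal to one on the doubled cell of $x$ and supported in the tripled cell. Summing over $x\in\sqrt h\,\mathbb Z^d\cap\mathcal C_B$, set

$$X=\sum_x\chi_x,\qquad J=\sum_x\widetilde\chi_x\,\sigma(x)\,Q_{\sigma(x)}*(\chi_xv).$$

By (18) and bounded overlap, $|J|\le h^3\varpi g$. The difference $\operatorname{div}J-Xv$ is supported in $\mathcal C_{B+1}$ and is negligible in supremum norm. Indeed, its $K$ terms are covered by (15), and its $\nabla\widetilde\chi_x$ terms involve only the tail of $Q$ beyond $t^{1/5}$.

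Thus $g_1=g+\operatorname{div}J$ is a probability density between $g/2$ and $2g$. Along the linear path from $g$ to $g_1$, the continuity equation holds with speed at most $2|J|/g$. The dynamic transport bound [6, Theorem 8.3.1] gives

$$W_r(g,g_1)\le C\|J/g\|_{L^r(g)}\le Ch^3\qquad(r>1),$$

and $r=1$ follows from $r=2$. By (15), $\int(1-X)f$ and $\int(1-X)g$ differ negligibly. Hence $\|f-g_1\|_1\le Ct^{-mB/2}$. For large fixed $B$, (16) and (7) give $W_r(f,g_1)\le Ch^3$. This proves the upper bound in (b), uniformly over $g\in\mathcal F_U$.

#### 2.5.3 The estimator

Let $e_n$ be the $W_1$ error of the empirical observed law. The centered second moments are bounded, so $\mathbb Ee_n\le Cn^{-a}$ with $a=1/(4d+4)$; see [1, §4.4].

Enumerate a $W_1$-dense subset of the class. Select the first member whose convolution fits the empirical law in $W_1$ to within $1/n$ of the infimum. Its $D_\Sigma$ distance from the truth is at most $2e_n+1/n$.

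On $\{e_n\le n^{-a/2}\}$, apply the preceding bounds at level $(a/3)\log n$, with $3\Lambda/a$ in place of $\Lambda$. This changes $h$ by a bounded factor. On the complement, the bounded centered moments and the difference of means bound the loss by $C+2e_n$. That event contributes $O(n^{-a/2})$ to the risk. This proves the upper bounds in (c).

### 2.6 Matching lower bounds

Here $\Sigma$ may be singular.

**Lemma 2.4 (Hidden oscillation).** *There are a real $p\in C_c^\infty(\mathbb R^d)$ with $\int p=0$ and a $1$-Lipschitz function $\varphi$ such that*

$$\|D^jp\|\le Ch^{-j}e^{-4V}\ \ (j\le2),\qquad\int(1+|y|)\,|p*\gamma_\Sigma|\le e^{-2t},\qquad\int\varphi p\ge ch.$$

*Proof.* Put $V_1=2V(2\,\cdot)$. Choose a curve $F$ admissible for $V_1$ such that $b=F'(0)$ has length comparable to $th$. Write $F=\Sigma^{1/2}\Phi$, with $\Phi$ holomorphic, real on $(-1,1)$ and bounded by $\sqrt t$.

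Let $q(v)=V_1(F(v))$ for $|v|\le1/2$ and $q(v)=8t$ for $|v|>1/2$. By (6), $q$ vanishes for $|v|\le c/\sqrt t$. By (2), $\lambda=\pi^{-1}\int q(v)v^{-2}dv\asymp t$. Consider the outer function

$$Y(u)=\exp\Big(\frac i\pi\int\Big(\frac1{v-u}-\frac1v\Big)q(v)\,dv\Big),\qquad\operatorname{Im}u>0.$$

The function $-\log|Y|$ is the Poisson integral of $q$. Hence $|Y|\le1$, with boundary modulus $e^{-q}$ almost everywhere. On the upper semicircle $|u|=1/2$, the set $\{|v|>1/2\}$ has harmonic measure $1/2$, so $|Y|\le e^{-4t}$ there.

Let $k(u)=\sin^2(Tu)/(\pi Tu^2)$ with $T=t^{9/10}$. This is a probability density, and $|k|\le e^T$ on the semicircle. Let $\Pi$ be the image under $F$ of the complex measure $Yk\,du$ on $[-1/2,1/2]$. Then $\int e^{V_1}d|\Pi|\le1$.

*The noise hides $\Pi$.* The measure $\Pi*\gamma_\Sigma$ is the image under $\Sigma^{1/2}$ of $L\gamma_I$, where

$$L(\zeta)=\int_{-1/2}^{1/2}Y(u)k(u)\,e^{\Phi(u)\cdot\zeta-\Phi(u)\cdot\Phi(u)/2}\,du.$$

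The integrand is bounded and holomorphic in the upper half-disc of radius $3/4$, so we can move the contour to the semicircle. The last factor has $L^2(\gamma_I)$ norm $e^{|\Phi|^2/2}\le e^{t/2}$. Hence $\|L\|_{L^2(\gamma_I)}\le e^{-3t}$, and $\int(1+|y|)\,d|\Pi*\gamma_\Sigma|\le Ce^{-3t}$.

*$\Pi$ has a large Fourier coefficient.* Put $\xi=\lambda b/|b|^2$, so $|\xi|\asymp1/h\le Ct$. We have

$$\frac1{v-u}-\frac1v=\frac u{v^2}+\frac{u^2}{v^2(v-u)}.$$

For real $|u|\le t^{-4/5}$, this identity and (6) give

$$Y(u)e^{-i\xi\cdot F(u)}=\exp O(t^{3/2}u^2)=1+O(t^{-1/10}).$$

The mass of $k$ outside this interval is $O(t^{-1/10})$. Thus $\widehat\Pi(\xi)=\int e^{-i\xi\cdot x}d\Pi=1+o(1)$.

*Smoothing.* Let $\chi$ be a smooth probability density supported in $|x|\le\rho/2$, and put

$$\psi(x)=\frac{\xi\cdot\nabla\big(\chi(x)e^{i\xi\cdot x}\big)}{i|\xi|^2}.$$

Then $\int\psi=0$, $\widehat\psi(\xi)=1$ and $\|D^j\psi\|_\infty\le Ch^{-j}$. By (5), $V_1\ge4V(x)$ on the ball of radius $\rho/2$ about $x$. That ball therefore has $|\Pi|$-mass at most $e^{-4V(x)}$.

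So $\Pi*\psi$ has integral zero and satisfies the first two bounds of the lemma. Its real or imaginary part $p$ has $|\widehat p(\xi)|\ge1/4$. Take $\varphi(x)=\cos(\xi\cdot x+\theta)/|\xi|$ with a suitable phase $\theta$. □

For the tail class, use the two laws $(1-c\int p_+)\delta_0+cp_\pm\,dx$. For small $c$ they lie in $\mathcal T_V$. Their difference is $cp$, so their $W_1$ distance is at least a constant times $h$.

For a regular potential, use $g\propto e^{-U}$ and $f=g+c_*h^2p$. The ratio $c_*h^2p/g$ and its first two derivatives are bounded by $c_*\varpi e^{-3U}\le Cc_*e^{-U}$. By the lower bound in (4), $f\in\mathcal F_U$ when $c_*$ is small. In particular $f$ is log-concave, and $W_1(f,g)\ge ch^3$.

Both pairs have $D_\Sigma\le e^{-2t}$. Since $W_r\ge W_1$, this proves the lower bounds in (a) and (b). At $t=\log n$, the total variation between their $n$-sample laws is at most $1/n$. The two-point testing bound gives (c) and completes the proof of Theorem 2.1.

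### 2.7 Relation to deconvolution and polynomial approximation

Dedecker and Michel [7] determine Wasserstein deconvolution rates over moment classes. Faster rates under compact support appear in Meister [8] for density loss, and in Rigollet and Weed [9] and Wu and Yang [10] for Wasserstein loss. Gassiat, Le Corff and Lehéricy [11] obtain powers of $\log\log n/\log n$ in density loss under a radial growth condition on the Laplace transform. We know of no earlier sharp rate for a general convex tail.

The cubic gain from a positive band-limited kernel is due to Schubr, on the line [1, Lemma 9.2] and under two-sided curvature (see the account in [1, §6.1]). Section 2.5.2 adapts that idea. The minimum-distance estimator also follows [1].

The problem (3) is modelled on the inscribed ellipse method of Sarantopoulos [12]. Burns, Levenberg, Ma'u and Révész [13] showed that this method agrees with the pluripotential one for convex bodies. The integral against $du/u^2$ is the classical obstruction for fast decreasing polynomials [14]. Conditioning on an inner function is due to Aleksandrov [15]. The $\bar\partial$ correction in Section 2.4 is a standard route to approximation theorems of Bernstein–Walsh type.

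## 3 Sharp inverse rates for unequal tails on the line

We evaluate the resolution when the two tails have different powers. The extremal curve makes a long excursion into the heavier tail and a short one into the lighter tail. Its speed involves the geometric mean of the two lengths, so both powers can enter the rate.

### 3.1 Statement

Let $d=1$. Suppose $V(x)\asymp x^\alpha$ and $V(-x)\asymp x^\beta$ as $x\to+\infty$, with $1<\alpha\le\beta<\infty$. Set

$$\theta=\frac{\beta-1}{2\beta-1},\qquad\ell=\log(e+st^{1-2/\alpha}).$$

**Theorem 3.1.** *Uniformly for large $t$ and $1/(\Lambda t)\le s\le\Lambda$,*

$$h\asymp\min\Big\{\Big(\frac st\Big)^{1/2},\ \Big(\frac s{t^3}\Big)^{\theta/2},\ \Big(\frac\ell t\Big)^{(2-1/\alpha)\theta}\Big\}.$$

*In particular, for a regular potential with these tails and fixed $s>0$, the log-concave modulus of Theorem 2.1(b) has order*

$$\begin{cases}t^{-3/2},&\beta\le2,\\[2pt] t^{-9(\beta-1)/(4\beta-2)},&\alpha\le2<\beta,\\[2pt] (\log t/t)^{3(2-1/\alpha)(\beta-1)/(2\beta-1)},&\alpha>2.\end{cases}$$

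After centering at the mode, every reference of [1, Section 8] with strictly positive potential curvature has a regular potential. For these references, the fixed-noise upper bound of [1, Theorem 8.2] is therefore sharp exactly when both powers are at most two.

When $\alpha=\beta>2$, the middle term is redundant and $h^{3r}$ has the order of the inverse term in [1, Theorem 9.1]. That theorem also permits the curvature to vanish in the interior, which our lower bound does not cover.

The geometric-mean scale matches the spacing of zeros of orthogonal polynomials for non-even exponential weights [16].

### 3.2 The local size of an admissible curve

The next lemma holds in every dimension. For $\ell\ge1$ put

$$\mathcal K_\ell=\{x\in\mathbb R^d:V(x)\le t/\ell,\ |x|_\Sigma^2\le t\}.$$

**Lemma 3.2.** *Let $F$ be admissible and $b=F'(0)$. Suppose $\zeta\in\mathbb R^d$ satisfies $|\zeta\cdot x|\le1$ on $\mathcal K_\ell$ and $|\zeta\cdot F|\le e^\ell$ on $\mathbb D$. Then*

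$$|\zeta\cdot b|\le C\ell,\qquad|\zeta\cdot(F(u)-bu)|\le C\ell^2|u|^2\quad\text{for }|u|\le1/(4\ell).$$

*Proof.* The function $p=\log^+|\zeta\cdot F|$ is subharmonic and at most $\ell$. For real $v$, dividing $F(v)$ by $\max\{1,\ell V(F(v))/t\}$ gives a point of $\mathcal K_\ell$. Hence $p(v)\le\ell V(F(v))/t$, and $\int_{-1}^1p(v)v^{-2}dv\le\ell$. The maximum principle in the upper half-disc gives

$$p(u)\le\frac1\pi\int_{-1}^1\frac{\operatorname{Im}u}{|v-u|^2}\,p(v)\,dv+C\ell|u|\qquad(|u|\le1/2,\ \operatorname{Im}u>0).$$

The area integral of $\operatorname{Im}u/|v-u|^2$ over the upper half of $\{|u|<a\}$ is at most $Ca^3/v^2$. For $|v|\ge2a$ this is immediate, and for $|v|<2a$ the integral is at most $Ca$.

Taking $a=1/(2\ell)$ and using reflection, we find that $p$ has bounded mean on $\{|u|<a\}$. Thus $p\le C$ on $\{|u|\le a/2\}$. The Schwarz lemma on that disc gives both claims. □

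Suppose $F$ is scalar and the lemma applies with $\zeta$ of order $1/R$. Then $|b|\le C\ell R$. For $b\ne0$ put $u_1=c|b|/(R\ell^2)$, with $c$ small. The second bound of the lemma gives

$$F(u)\le-|b|u_1/4\qquad\text{if }u_1/2\le|u|\le u_1\text{ and }bu<0.\tag{19}$$

### 3.3 The two excursions

Put $S=\sqrt{st}$, $N=t/\ell$ and $R=\min\{S,N^{1/\alpha}\}$. The definition of $\ell$ gives $Re^{\ell/2}\le3S$ and $S\le Re^\ell$. We first show that

$$h\asymp\min\{R/N,\ (R/N^2)^\theta\}.\tag{20}$$

For the upper bound, note that $\mathcal K_\ell\subset[-CR,CR]$. Lemma 3.2 then gives $|b|/t\le CR/N$ and (19). If $|b|u_1$ exceeds a large constant, the cost of the excursion (19) gives

$$t\ge c\,(|b|u_1)^\beta/u_1,\qquad\text{that is,}\qquad|b|/t\le C(R/N^2)^\theta.$$

Otherwise $|b|/t\le C(R/N^2)^{1/2}$, which is stronger because $\theta<1/2$ and $R\le N^2$.

For the lower bound, write the minimum in (20) as $\delta R/N$. Then $\delta\le1$ and $R^\beta\delta^{2\beta-1}\le N$. Take

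$$F(u)=cR\,v(v+\delta),\qquad v=\sin(\ell u/4).$$

On $\mathbb D$ we have $|F|\le2cRe^{\ell/2}\le6cS$. On the real diameter, $F\le2cR|v|$ and $F\ge-cR\delta|v|\mathbf 1_{\{|v|\le\delta\}}$. Also $V(x)\le C(x_+^\alpha+x_-^\beta)$, and

$$\int_{\mathbb R}\min(\ell|u|,\delta)^\beta u^{-2}du\le C\ell\delta^{\beta-1}.$$

The same estimate holds with $(\alpha,1)$ in place of $(\beta,\delta)$. The cost is therefore at most $Cc\ell(R^\alpha+R^\beta\delta^{2\beta-1})\le Cct$. For small $c$ the curve is admissible, and $F'(0)/t=c\delta R/(4N)$. This proves (20).

If $S\le t^{1/\alpha}$ then $\ell\asymp1$, and otherwise $S\ge c\ell^2t^{1/\alpha}$. In both cases

$$R/N\asymp\min\{S/t,\ N^{1/\alpha-1}\},\qquad R/N^2\asymp\min\{S/t^2,\ N^{1/\alpha-2}\}.$$

Finally, $\alpha\le\beta$ gives $N^{1/\alpha-1}\ge N^{(1/\alpha-2)\theta}$, so the entry $N^{1/\alpha-1}$ can be dropped from (20). This proves Theorem 3.1.

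## 4 The dependence of the exponent on the noise rank

Noise of rank $k$ confines admissible curves to a $k$-dimensional subspace. We show that every admissible curve can be replaced by a parabola at the price of one logarithm, or by a segment at the price of a factor $4/3$ in the exponent. The potential (1) shows that this factor cannot be reduced.

### 4.1 Statement

Let $d\ge2$. Define $h_k(t)$ as the supremum of $h_\Sigma(t)$ over $0\preceq\Sigma\preceq I$ of rank at most $k$. The resolution increases with $\Sigma$, so it suffices to use orthogonal projections, and $h_d=h_I$. By Theorem 2.1, $h_k$ determines the worst-case moduli and minimax risks over noise of norm one and rank at most $k$. Put

$$\kappa_k=\liminf_{t\to\infty}\frac{\log(1/h_k(t))}{\log t}\in[1/2,1].$$

**Theorem 4.1.** *(a) For every tail function and all large $t$,*

$$h_2(t)\ge c\,\frac{h_d(t)}{\log t},\qquad h_1(t^{3/4})\ge c\,h_d(t).$$

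*Consequently $\kappa_2=\dots=\kappa_d\le\kappa_1\le\frac43\kappa_d$.*

*(b) The potential $U_*$ in (1) is regular and satisfies $D^2U_*\succeq2I$. For its tail function,*

$$h_2(t)\asymp h_d(t)\asymp t^{-1/2}(\log t)^{-1/3},\qquad h_1(t)\asymp(\log t/t)^{2/3}.$$

*Thus $\kappa_1=\frac43\kappa_d$ is attained.*

The subspaces in (a) may depend on $t$. The upper bound on $h_1$ in (b) holds simultaneously for all directions.

### 4.2 Reduction to a segment and to a parabola

Let $F$ be admissible for $\Sigma=I$, and put $b=F'(0)\neq0$.

Set $a=(\rho/2)^{1/2}t^{-1/4}$. For real $|u|\le a$, (6) gives $|F(u)-bu|\le\rho$. Hence $V(bu/2)\le V(F(u))$ there, by (5). The segment $u\mapsto abu/2$ therefore has cost at most $at\le t^{3/4}$. Its squared norm is at most $a^2t\le t^{3/4}$. It is admissible at level $t^{3/4}$ for the projection onto $\mathbb Rb$, so $h_1(t^{3/4})\ge c|b|/t$.

For the parabola, take $\ell=\log t$ and $\mathcal K=\mathcal K_\ell$. This convex body contains the ball of radius $\rho$. Any $\zeta$ with $|\zeta\cdot x|\le1$ on $\mathcal K$ therefore has $|\zeta\cdot F|\le\sqrt t/\rho\le e^\ell$. Lemma 3.2 and separation give

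$$F(u)-bu\in C\ell^2u^2(\mathcal K-\mathcal K)\qquad\text{for real }|u|\le1/(4\ell).$$

Let $z$ be the centroid of $\mathcal K$. Minkowski's inclusion $-(\mathcal K-z)\subset d(\mathcal K-z)$ gives $z+(\mathcal K-\mathcal K)/(d+1)\subset\mathcal K$. With $\epsilon=c/\ell$ and $c$ small, it follows that

$$\epsilon bu+zu^2\in F(\epsilon u)+u^2\mathcal K\qquad(-1<u<1).$$

Hence $F_2(u)=(\epsilon bu+zu^2)/2$ satisfies

$$V(F_2(u))\le\tfrac12V(F(\epsilon u))+\tfrac12u^2t/\ell.$$

Its cost is at most $\epsilon t/2+t/\ell\le t$, and $|F_2|\le\sqrt t$ on $\mathbb D$. It is admissible for the projection onto the span of $b$ and $z$. Thus $h_2(t)\ge\epsilon|b|/(2t)$, which proves (a).

### 4.3 An extremal potential

The function $(a,y)\mapsto a^2/y$ is convex for $y>0$ and increasing in $a\ge0$. Applying this with $a=|x'|^{3/2}$ and with $a=x_d$ shows that $U_*-|x|^2$ is convex. It is also $C^2$. The Hessian of $U_*$ is bounded by a polynomial in $|x|$ and $(1+x_d)^{-1}$, and both quantities are at most $C(1+U_*)$. So $U_*$ is regular.

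Write the components of a curve as $F=(F_\perp,F_d)$ and $b=(b_\perp,b_d)$. Finite cost forces $F_d\ge-1$ on $(-1,1)$.

*Rank two.* Consider the parabola

$$F(u)=c\sqrt t\,\big((\log t)^{-1/3}u\,e_1+u^2e_d\big).$$

On its real points, $V(F)\le2|F|^2+|F_\perp|^3/(1+F_d)$. The first term costs at most $Cc^2t$. The second costs

$$\frac{c^3t^{3/2}}{\log t}\int_{-1}^1\frac{|u|\,du}{1+c\sqrt t\,u^2}\le c^2t.$$

For small $c$ the curve is admissible, so $h_2(t)\ge ct^{-1/2}(\log t)^{-1/3}$.

*Full rank.* Let $F$ be admissible for $I$. Using (6) and $F_d\ge-1$ at $u=\pm t^{-1/4}$ gives $|b_d|\le3t^{1/4}$. We may assume $|b|\ge t^{2/5}$, since otherwise the desired bound already holds. For $t^{-1/4}\le u\le t^{-1/8}$, (6) then gives

$$|F_\perp(u)|\ge|b|u/4,\qquad1+F_d(u)\le6\sqrt t\,u^2.$$

So $V(F(u))\ge c|b|^3u/\sqrt t-1$ on this interval. Integrating against $du/u^2$ gives

$$t\ge c|b|^3t^{-1/2}\log t-t^{1/4}.$$

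Hence $h_d(t)\le Ct^{-1/2}(\log t)^{-1/3}$.

*Rank one.* Let $\Sigma=ee^\top$ with $|e|=1$. Choose the sign of $e$ so that its last coordinate $\epsilon$ is nonnegative. An admissible curve has the form $F=\varphi e$ with $\varphi$ scalar.

Put $\ell=\log t$, $N=t/\ell$ and $R=\max_{\mathcal K_\ell}|x|\ge\rho$. Lemma 3.2 applies with $\zeta=e/R$ and gives $|b|\le C\ell R$. By (19), $\varphi$ takes a value at most $-c|b|^2/(R\ell^2)$. Since $\epsilon\varphi\ge-1$, the two bounds combine to give

$$|b|\le C\ell R\,(1+\epsilon R)^{-1/2}.$$

Moreover $U_*(x)\ge c|x|^3/(1+|x_d|)$. At a point of $\mathcal K_\ell$ of norm $R$, this gives $R^3\le CN(1+\epsilon R)$. Therefore $|b|\le C\ell N^{1/3}$ uniformly in $e$, and $h_1(t)\le CN^{-2/3}$.

For the reverse inequality take $e=e_1$. The restriction of $V$ to that axis has $\alpha=\beta=3$, and Theorem 3.1 gives resolution of order $(\log t/t)^{2/3}$. This completes the proof of Theorem 4.1.

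## Statements and Declarations

**AI assistance.** This article was written by Claude (Anthropic). The proofs have not been independently reviewed.

## References

[1] S. Schubr, *Minimax Wasserstein deconvolution under vanishing and singular Gaussian noise*, manuscript, 26 November 2026.

[2] E. A. Poletsky, *Plurisubharmonic functions as solutions of variational problems*, Proc. Sympos. Pure Math. **52**, Part 1 (1991), 163–171.

[3] S. Bu and W. Schachermayer, *Approximation of Jensen measures by image measures under holomorphic functions and applications*, Trans. Amer. Math. Soc. **331** (1992), 585–608.

[4] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed., North-Holland, 1990.

[5] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat. **12** (1974), 239–252.

[6] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

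[7] J. Dedecker and B. Michel, *Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension*, J. Multivariate Anal. **122** (2013), 278–291.

[8] A. Meister, *Deconvolving compactly supported densities*, Math. Methods Statist. **16** (2007), 63–76.

[9] P. Rigollet and J. Weed, *Uncoupled isotonic regression via minimum Wasserstein deconvolution*, Inf. Inference **8** (2019), 691–717.

[10] Y. Wu and P. Yang, *Optimal estimation of Gaussian mixtures via denoised method of moments*, Ann. Statist. **48** (2020), 1981–2007.

[11] É. Gassiat, S. Le Corff and L. Lehéricy, *Deconvolution with unknown noise distribution is possible for multivariate signals*, Ann. Statist. **50** (2022), 303–323. arXiv:2006.14226.

[12] Y. Sarantopoulos, *Bounds on the derivatives of polynomials on Banach spaces*, Math. Proc. Cambridge Philos. Soc. **110** (1991), 307–312.

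[13] D. Burns, N. Levenberg, S. Ma'u and Sz. Révész, *Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities*, Trans. Amer. Math. Soc. **362** (2010), 6325–6340. arXiv:0705.1095.

[14] K. G. Ivanov and V. Totik, *Fast decreasing polynomials*, Constr. Approx. **6** (1990), 1–20.

[15] A. B. Aleksandrov, *Measurable partitions of the circle induced by inner functions*, Zap. Nauchn. Sem. LOMI **149** (1986), 103–106.

[16] E. Levin and D. S. Lubinsky, *Orthogonal Polynomials for Exponential Weights*, Springer, 2001.
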